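# Adaptive Temporal Difference Learning without Projection or Tuning: Stability and Exact Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaTD is temporal difference (TD) learning with linear features, momentum and an AdaGrad-norm stepsize. Sun, Shen, Chen and Li proved that, on a Markov trajectory of length $K$, the best iterate of its projected version has mean squared error $O(\ln^3K/\sqrt K)$. We show that the projection can be dropped for every choice of hyperparameters, and we replace the upper bound by exact rates. When the noise is nonzero, the last iterate has error $c_1K^{-1/2}+\tilde O(K^{-3/4})$ and the averaged iterate has error $c_2K^{-1}+\tilde O(K^{-5/4})$, with explicit $c_1$ and $c_2$. A fixed combination of two runs on the same trajectory attains the optimal Polyak–Ruppert constant. The complexity of reaching accuracy $\epsilon$ thus falls from $\tilde O(\epsilon^{-2})$ to $O(\epsilon^{-1})$. The method needs no knowledge of the mixing time, the feature conditioning, the noise level or $K$. All remainders are dimension-free and polynomial in the problem parameters. The results extend to AdaTD($\lambda$).

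**Index Terms.** Temporal difference, linear function approximation, adaptive stepsize, Markovian sampling, finite-time convergence.

## 1 Introduction

Policy evaluation is the task of estimating the discounted reward that a fixed policy collects. TD learning [2] does this from a single trajectory, and with $d$ linear features each update costs $O(d)$ operations. Its finite-time guarantees usually require a stepsize matched to the mixing time $t_*$ of the chain or to the smallest eigenvalue $\omega$ of the feature covariance. The user seldom knows either quantity.

Sun, Shen, Chen and Li [1] introduced AdaTD, which computes its stepsize from the observed updates. Their main theorem assumes projection onto a ball of radius of order at least $\omega^{-1/2}$, and gives
$$\min_{k\le K}\mathbb E\|\theta^k-\theta^*\|^2=O(\ln^3K/\sqrt K).\tag{1}$$
This leaves open whether the projection is needed, what the true rate is, and whether adaptivity gives a worst-case gain over preset stepsizes. We answer these three questions for the same recursion under the same assumptions.

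### 1.1 Related works

**Temporal difference learning.** Asymptotic convergence was proved in [3]. Finite-time bounds under Markovian sampling were given in [4] with projection and in [5] without it. Averaging [6] leads to instance-optimal bounds in [7], [8], [9], with stepsizes that depend on the problem. Li, Schmidt, Babanezhad and Vaswani [10] obtain a last-iterate rate $\tilde O(1/K)$ for regularized TD without knowing $t_*$ or $\omega$. Their bound has a factor exponential in the mixing time.

The closest recent work is by Lee and Orabona [11], [12]. For unprojected averaged TD(0) with a stepsize proportional to $1/t_*$, the paper [12] proves a robust rate $\tilde O(t_*/\sqrt K)$ together with a fast rate $\tilde O(t_*^2/(\mu K))$, where $\mu=(1-\gamma)\omega$. When $t_*$ is unknown, its constants are doubly exponential in $t_*$.

For preset stepsizes, Markovian noise is known to create a bias proportional to the stepsize [13], [14]. Richardson–Romberg extrapolation cancels its leading term [13].

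**Adaptive stochastic gradient descent.** AdaGrad was introduced in [15], [16]. Under independent sampling, its scalar version adapts to the noise level [17] and keeps its iterates bounded on convex problems [18]. For TD, projected AMSGrad is analyzed in [19], and projected AdaGrad with multilevel minibatches in [20]. An and Huo [21] show that Adam with fixed averaging rates displaces the TD limit, and they reduce the displacement with a second run. Their limit theory is conditional on the iterates staying near the target.

### 1.2 Comparison with existing analysis

The analyses in [1], [19], [20] obtain bounded iterates from a projection. Those in [5], [10], [12] obtain them from a stepsize that is, or becomes, small relative to $1/t_*$. Unprojected AdaTD has neither property a priori. Its stepsize can start arbitrarily large, can drop abruptly, and is correlated with the data.

We first prove a dissipation inequality for sums that are not weighted by the stepsizes. We then insert weights that lie below the stepsizes and decay slowly. These weights are built backwards in time and agree with the stepsizes at all but a few indices.

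Several tools come from earlier work. Pathwise analysis of TD goes back to Schapire and Warmuth [22]. Delaying the iterate by a mixing time is used in [1], [4], [5]. Summation by parts handles momentum in [23] and unpredictable monotone weights in [24]. Our concentration lemma combines a standard exponential supermartingale with a vector-to-scalar reduction in the spirit of [25].

### 1.3 Our contributions

**c1)** AdaTD is stable without projection for all hyperparameters. With high probability it has a noise-adaptive rate free of $\omega$, and its average has rate $\tilde O(1/K)$. The dependence on the unknown mixing time is polynomial (Theorem 1).

**c2)** We determine the exact leading terms of the mean squared errors of the last and averaged iterates (Theorem 2). Two runs attain the optimal constant (Corollary 2). To our knowledge, no earlier $O(d)$-per-step TD method attains it on Markov data with no problem-dependent input and a polynomial remainder.

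**c3)** We extend these results to AdaTD($\lambda$) (Theorem 3). We also show that no preset schedule matches the mean error of the AdaTD iterates on both noisy and noiseless problems (Proposition 1).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|V\|_\pi^2=\sum_s\pi(s)V(s)^2$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is an absolute constant that may change between occurrences. Sums over $k\le n$ start at $k=1$.

### 2.1 Markov Decision Process

A fixed policy induces a finite Markov chain $(s_k)_{k\ge1}$ with kernel $\mathcal P$, rewards $\mathcal R(s,s')$ and discount $\gamma\in(0,1)$. The law of $s_1$ is arbitrary. The matrix $\Phi$ has rows $\phi(s)^\top$, and $\phi_k=\phi(s_k)\in\mathbb R^d$. The following assumptions are those of [1].

**Assumption 1.** $|\mathcal R(s,s')|\le B$ for all $s,s'$.

**Assumption 2.** The chain has a stationary law $\pi>0$, and $\max_s\sum_{s'}|\mathcal P^t(s,s')-\pi(s')|\le\bar\kappa\rho^t$ for some $\bar\kappa>0$ and $\rho\in[0,1)$.

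**Assumption 3.** $\|\phi(s)\|\le1$ for all $s$, and $\omega:=\lambda_{\min}(\Phi^\top\mathrm{Diag}(\pi)\Phi)>0$.

Put $t_*=(1+\ln\max\{1,\bar\kappa\})/(1-\rho)$. Treating $t<t_*$ and $t\ge t_*$ separately gives
$$\max_s\sum_{s'}|\mathcal P^t(s,s')-\pi(s')|\le6e^{-t/t_*}.\tag{2}$$
Any $t_*\ge1$ satisfying (2) may be used below. We write $\mathbb E_\pi$ for expectation under the two-sided stationary chain, and $\mathcal F_k$ for the $\sigma$-field generated by $s_1,\dots,s_{k+1}$. We also set $H=1/(1-\gamma)$ and $\mu=\omega/H$.

## 3 Adaptive Temporal Difference Learning

### 3.1 TD with linear function approximation

In this section $z_k=\phi_k$; Section 4 replaces it by an eligibility trace. The semi-gradient at the iterate $\theta^k$ is
$$g_k=\big(\mathcal R(s_k,s_{k+1})+\gamma\phi_{k+1}^\top\theta^k-\phi_k^\top\theta^k\big)z_k .$$
Let $A_k=z_k(\phi_k-\gamma\phi_{k+1})^\top$ and $A=\mathbb E_\pi A_k$. The TD fixed point solves $A\theta^*=\mathbb E_\pi[\mathcal R(s_k,s_{k+1})z_k]$. Define
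$$x_k=\theta^k-\theta^*,\qquad d_k^*=\mathcal R(s_k,s_{k+1})+(\gamma\phi_{k+1}-\phi_k)^\top\theta^*,\qquad \xi_k=d_k^*z_k .$$
Then $g_k=\xi_k-A_kx_k$ and $\mathbb E_\pi\xi_k=0$. The noise level is $\sigma^2=\mathbb E_\pi\|\xi_k\|^2$. Let $\bar\sigma\le B+2\|\theta^*\|$ be the largest possible value of $|d_k^*|$.

### 3.2 The adaptive scheme

Fix any $\eta>0$, $\delta>0$ and $\beta\in[0,1)$. Starting from $m_0=0$, $v^0=0$ and a deterministic $\theta^1$, AdaTD(0) [1] performs
$$m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad v^k=v^{k-1}+\|g_k\|^2,\qquad \theta^{k+1}=\mathrm{Proj}_R\Big(\theta^k+\frac{\eta\,m_k}{\sqrt{v^k+\delta}}\Big).\tag{3}$$
Here $\mathrm{Proj}_R$ projects onto the centered ball of radius $R$. We allow any $R$ with $\|\theta^1\|\le R$ and $\|\theta^*\|<R\le\infty$.

The choice $R=\infty$ is the unprojected algorithm. The radii of [1] are also covered. Indeed, $\|\Phi\theta^*\|_\pi^2/H\le\langle\theta^*,A\theta^*\rangle\le B\|\Phi\theta^*\|_\pi$, so $\|\theta^*\|\le BH/\sqrt\omega$.

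We use the abbreviations
$$b_k=\sqrt{v^k+\delta},\qquad\eta_k=\frac\eta{b_k},\qquad M=\frac1{1-\beta},\qquad\bar\theta^n=\frac1n\sum_{k\le n}\theta^k .$$
In particular $\eta_0=\eta/\sqrt\delta$.

### 3.3 Finite-time analysis of AdaTD(0)

Fix $K\ge1$ and $p\in(0,1)$; the algorithm uses neither. Define
$$\ell=\ln\Big(\frac{2K}p\Big(2+\frac{\bar\sigma+\eta+\|x_1\|}{\sqrt\delta}\Big)\Big),\qquad T=t_*\ell^2,$$
$$D^2=\|x_1\|^2+\ell^2\Big[\eta^2(T+M+H)+\eta_0H(T\bar\sigma^2+\eta^2T^2)+\eta_0^2T^2\bar\sigma^2\Big],$$
$$G=HD^2/\eta,\qquad L_n=\sigma\sqrt n+\sqrt\delta+G .$$
These formulas do not involve $\omega$, $R$ or $d$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-p$, the following hold for all $n\le K$.*

*(i) $\|\theta^{n+1}-\theta^*\|\lesssim D$.*

*(ii) $\sum_{k\le n}\|\Phi(\theta^k-\theta^*)\|_\pi^2\lesssim GL_n$ and $|b_n-\sigma\sqrt n|\lesssim\sqrt\delta+\sqrt{GL_n}$.*

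*(iii) If $R=\infty$, then*
$$\mu\|\bar\theta^n-\theta^*\|\le\|A(\bar\theta^n-\theta^*)\|\lesssim\frac{\sigma D/\eta+\eta T}{\sqrt n}+\frac{D(G+\sqrt\delta)}{\eta\,n}.$$

**Corollary 1.** *With $G$ evaluated at $p=(2K)^{-3}$,*
$$\omega\min_{k\le K}\mathbb E\|\theta^k-\theta^*\|^2\le\frac1K\sum_{k\le K}\mathbb E\|\Phi(\theta^k-\theta^*)\|_\pi^2\lesssim\frac{G\sigma}{\sqrt K}+\frac{G(G+\sqrt\delta)}K.\tag{4}$$
*Moreover, $v^k/k\to\sigma^2$ almost surely.*

Compared with the constants behind (1), the radius has disappeared, and the explicit factor $\omega^{-2}$ has become $\omega^{-1}$. The slow term now vanishes with the noise.

The corollary also explains the acceleration result [1, Theorem 2]. That result assumes $v^k\le ck^\nu$ and gives the rate $K^{-(1-\nu/2)}$ up to logarithms. For $\nu<1$ its hypothesis forces $\sigma=0$, however sparse the features are. In that case (4) gives the faster rate $K^{-1}$ up to logarithms.

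Parts (ii) and (iii) of Theorem 1 give the robust and fast rates of [12] without knowledge of $t_*$, at polynomial rather than doubly exponential cost. If $t_*$ is known, as in the main result of [12], one may take $\eta=t_*^{-1/2}$ and $\delta=t_*$. Then $D$ does not grow with $t_*$. The error measure of [12] satisfies
$$\langle x,Ax\rangle\le\min\{2\|\Phi x\|_\pi^2,\ \|Ax\|^2/\mu\}.$$
For $K\ge t_*$ we therefore obtain the rates $\sqrt{t_*/K}$ and $t_*/(\mu K)$, up to logarithms. Both exponents of $t_*$ are half those in [12], although our bounds carry additional powers of $H$.

We now turn to exact rates. With $\Gamma_t=\mathbb E_\pi[\xi_t\xi_0^\top]$, define
$$\Gamma=\Gamma_0+\sum_{t\ge1}(\Gamma_t+\Gamma_t^\top),\qquad S=\int_0^\infty e^{-tA}\Gamma e^{-tA^\top}dt,\qquad\Sigma=A^{-1}\Gamma A^{-\top},$$
$$h=\sum_{t\ge1}(1-\beta^t)\,\mathbb E_\pi[(A_t-A)\xi_0].$$
For $\sigma>0$, let
$$\Pi=2+t_*+H+M+\omega^{-1}+\bar\sigma+\sigma^{-1}+\eta+\eta^{-1}+\delta+\delta^{-1}+\|x_1\|+(R-\|\theta^*\|)^{-1}.$$
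From now on, $\tilde O(a)$ denotes a quantity of norm at most $a\,(\Pi\ln(2K/p)+\Pi)^C$, with $C$ an absolute constant. In statements about expectations we take $p=(2K)^{-6}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\sigma>0$. With probability at least $1-p$, we have $\theta^{K+1}-\theta^*=\tilde O(K^{-1/4})$ and*
$$\bar\theta^K-\theta^*=\frac1K\sum_{k\le K}A^{-1}\xi_k-\frac{2\eta}{\sigma\sqrt K}A^{-1}h+\tilde O(K^{-3/4}).\tag{5}$$
*The expansion (5) also holds in $L^2$, and*
$$\mathbb E\|\theta^{K+1}-\theta^*\|^2=\frac{\eta\operatorname{tr}S}{\sigma\sqrt K}+\tilde O(K^{-3/4}),\tag{6}$$
$$\mathbb E\|\bar\theta^K-\theta^*\|^2=\frac1K\Big(\operatorname{tr}\Sigma+\frac{4\eta^2}{\sigma^2}\|A^{-1}h\|^2\Big)+\tilde O(K^{-5/4}).\tag{7}$$

Since $AS+SA^\top=\Gamma$ and $S\succeq0$, we have $\operatorname{tr}\Gamma/(2\|A\|)\le\operatorname{tr}S\le\operatorname{tr}\Gamma/(2\mu)$. So whenever $\Gamma\ne0$, the iterates have mean squared error of order exactly $K^{-1/2}$, with no logarithm. By Lemma 4 below, the leading constant is at most $C\eta\bar\sigma t_*/\mu$. The constant behind (1) is quadratic in both the mixing time and $1/\mu$.

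Momentum does not affect the leading term of (6). It does control the bias in (7), since Lemma 1(c) below gives $\|h\|\lesssim\sigma t_*\min\{1,(1-\beta)t_*\}$. The bias is linear in $\eta$, so it can be extrapolated away as in [13].

**Corollary 2.** *Under the conditions of Theorem 2, run (3) on one trajectory with parameters $\eta$ and $2\eta$. Set $\hat\theta^K=2\bar\theta^K(\eta)-\bar\theta^K(2\eta)$. Then*
$$\mathbb E\|\hat\theta^K-\theta^*\|^2=\frac{\operatorname{tr}\Sigma}K+\tilde O(K^{-5/4}).$$

The matrix $\Sigma$ is the optimal Polyak–Ruppert covariance. See [7] for the corresponding local minimax lower bound.

**Sketch of the proofs.**

**A)** The AdaGrad normalization makes $\sum_k\|x_{k+1}-x_k\|^2$ logarithmic on every path. Because consecutive transitions share a state, the quadratic part of $\sum_k\langle g_k,x_k\rangle$ is then dissipative on every path, up to a boundary term and a logarithmic error.

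**B)** Slowly decaying weights absorb the boundary terms and give stability. Solving the resulting inequality for $b_n$ gives the rest of Theorem 1.

**C)** Theorem 1 shows that $\eta_k\approx\eta/(\sigma\sqrt k)$. This is accurate enough to linearize the recursion and prove Theorem 2.

## 4 Extension to Adaptive TD($\lambda$)

### 4.1 Algorithm development

For $\lambda\in[0,1]$, put $q=\gamma\lambda$ and $\Lambda=1/(1-q)\le H$. AdaTD($\lambda$) [1] is (3) with the trace
$$z_k=qz_{k-1}+\phi_k,\qquad z_0=0 .$$
Under $\mathbb E_\pi$ the trace is $z_k=\sum_{i\ge0}q^i\phi_{k-i}$. All definitions of Section 3 now refer to this $z_k$. In particular, $\theta^*$ is the TD($\lambda$) fixed point.

### 4.2 Finite-time analysis of AdaTD($\lambda$)

**Theorem 3.** *Theorems 1 and 2 and Corollaries 1 and 2 hold for AdaTD($\lambda$), for every $\lambda\in[0,1]$. The only changes are that $t_*$ is replaced by $2\max\{t_*,\Lambda\}$ and that the constants in $\lesssim$ are multiplied by a fixed power of $\Lambda$.*

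## 5 Examples

In both examples $\lambda=0$, and the states are independent and uniform on $\{-1,1\}$, so $t_*=1$.

### 5.1 A nonzero bias

Let $\mathcal R(s,s')=s'$, $\phi(1)=1$ and $\phi(-1)=0$. Then $\theta^*=0$, $\xi_k=\phi(s_k)s_{k+1}$ and $\Gamma=\sigma^2=1/2$. Only $t=1$ contributes to $h$, and $\mathbb E[A_1\mid s_0,s_1]=(1-\gamma/2)\phi(s_1)$. Hence $h=(1-\beta)(2-\gamma)/8\ne0$. Plain averaging therefore misses the optimal constant even with independent states.

### 5.2 Preset stepsizes

Take $\gamma=1/2$, $\theta^1=1$ and no projection. The *noisy problem* has $\phi\equiv1$ and $\mathcal R(s,s')=s'$. A *noiseless problem* has $\phi\equiv\sqrt\omega\le1$ and zero rewards. In both cases $\theta^*=0$. Let $\mathcal E_1$ and $\mathcal E_0$ be the respective values of $K^{-1}\sum_{k\le K}\mathbb E\|\Phi\theta^k\|_\pi^2$.

**Proposition 1.** *Consider $\theta^{k+1}=\theta^k+\alpha_kg_k$ with any deterministic $\alpha_k\ge0$, which may depend on $K$. There is a noiseless problem for which $\mathcal E_0\mathcal E_1\ge1/(8K)$.*

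By (4), AdaTD(0) with fixed hyperparameters has $\mathcal E_1\le K^{-1/2}$ and $\mathcal E_0\le K^{-1}$, up to constants and logarithms, uniformly in $\omega$. A preset schedule that matches it on the noisy problem thus loses a factor of about $\sqrt K$ on a noiseless one. This comparison concerns the mean error of the iterates, not the error of their average.

## 6 Proofs

### 6.1 Proofs for AdaTD(0)

#### 6.1.1 Technical Lemmas

The lemmas are proved in Appendix A. Let $\tau=\lceil t_*\ln(2K)\rceil$, so that $\tau\ell\lesssim T$. For $k\le0$, set $x_k=x_1$ and $m_k=0$. Define
$$\hat x_k=x_{k-\tau},\quad\Delta_k=x_{k+1}-x_k,\quad u_k=\phi_k^\top x_k,\quad U_n=\sum_{k\le n}u_k^2,\quad Q=\sum_{k\le K}\eta_k^2\|m_k\|^2 .$$
Let $X_k=\max\{\eta,\|x_1\|,\dots,\|x_k\|\}$, with $X_k=X_1$ for $k\le0$, and let $X=X_{K+1}$.

The projection is nonexpansive and fixes both $\theta^k$ and $\theta^*$. Hence $\|\Delta_k\|\le\eta_k\|m_k\|$ and
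$$\|x_{k+1}\|^2\le\|x_k\|^2+2\eta_k\langle m_k,x_k\rangle+\eta_k^2\|m_k\|^2.\tag{8}$$
The momentum recursion can be written as
$$g_k-m_k=\beta M(m_k-m_{k-1}).\tag{9}$$

**Lemma 1.** *(a) $\|z_k\|,\|A_k\|\lesssim1$. For all $x$, $\langle x,Ax\rangle\ge\|\Phi x\|_\pi^2/H\ge\mu\|x\|^2$ and $\|Ax\|\lesssim\|\Phi x\|_\pi$.*

*(b) On every path, for $n\le K$,*
$$\sum_{k\le n}\big(\|A_kx_k\|^2+(z_k^\top x_k)^2\big)\lesssim U_{n+1}+Q,\qquad\sum_{k\le n}\langle A_kx_k,x_k\rangle\ge\frac{U_n}{4H}-C(u_{n+1}^2+HQ).$$

*(c) Let $Y_k=f(z_k,s_k,s_{k+1},\dots)$ take values in a finite-dimensional normed space. Suppose $f$ is bounded by $1$ and is $1$-Lipschitz in its first argument on the ball of radius $1/(1-\gamma\lambda)$. Then $\|\mathbb E[Y_k\mid\mathcal F_{k-t}]-\mathbb E_\pi Y_k\|\lesssim e^{-t/t_*}$ for $0\le t\le k$. The same bound holds for the stationary chain, conditioned on its whole past up to $s_{k-t+1}$.*

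**Lemma 2.** *On every path, $\|m_k\|\le b_k/\sqrt M$, $X_k\le kX_1$ for $k\ge1$, and $\ln(b_K^2/\delta)\lesssim\ell$. Moreover,*
$$Q\lesssim\eta^2\ell,\qquad\sum_{k\le n}\eta_k\|m_k\|^2\le2\eta b_n,\qquad\sum_{k\le K}\|x_k-\hat x_k\|^2\lesssim\eta^2T^2 .$$

**Lemma 3.** *Let $r\in\{\tau,2\tau\}$, and let $Z_k$ be $\mathcal F_k$-measurable Euclidean vectors with $\|Z_k\|\le c_k$. Suppose $c_1$ is deterministic and $c_1\le\dots\le c_K\le K^2c_1$. Suppose also that, for $k>r$, $c_k$ is $\mathcal F_{k-r}$-measurable and $\|\mathbb E[Z_k\mid\mathcal F_{k-r}]\|\le c_k/K$. Then, with probability at least $1-p/10$, for all $1\le j\le n\le K$,*
$$\Big\|\sum_{k=j}^nZ_k\Big\|\lesssim\Big(T\sum_{k=j}^n\|Z_k\|^2\Big)^{1/2}+Tc_K .$$

**Lemma 4.** *We have $\Gamma\succeq0$, $\operatorname{tr}\Gamma\lesssim t_*\sigma\bar\sigma$ and $\sum_k\|\mathbb E\xi_k\|\lesssim t_*\bar\sigma$. For deterministic matrices $W_1,\dots,W_K$ with $V=\|W_K\|+\sum_{k<K}\|W_{k+1}-W_k\|$,*
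$$\Big|\,\mathbb E\Big\|\sum_{k\le K}W_k\xi_k\Big\|^2-\sum_{k\le K}\operatorname{tr}(W_k\Gamma W_k^\top)\Big|\lesssim\bar\sigma^2t_*^2V^2 .$$

#### 6.1.2 Proof of Theorem 1

By Lemma 1(c) and Lemma 2, Lemma 3 applies with $r=\tau$ to the five sequences
$$\langle\xi_k,\hat x_k\rangle,\qquad\|\xi_k\|^2-\sigma^2,\qquad(\phi_k^\top\hat x_k)^2-\|\Phi\hat x_k\|_\pi^2,\qquad\xi_k,\qquad(A_k-A)\hat x_k.\tag{10}$$
The respective $c_k$ are constant multiples of $\bar\sigma X_{k-\tau}$, $\bar\sigma^2$, $X_{k-\tau}^2$, $\bar\sigma$ and $X_{k-\tau}$. We work on the event where all five conclusions hold. The rest of the argument is deterministic. The definitions of $D$ and $G$ give
$$\eta\ell\sqrt{T+M+H}\le D,\qquad\eta T\le\sqrt TD\le G,\qquad T\bar\sigma^2\le G\sqrt\delta.\tag{11}$$

**Step 1: unweighted sums.** Put $P_n=\sum_{k\le n}\langle m_k,x_k\rangle$ and $N=\bar\sigma\sqrt T+\eta T$. We have $|\langle\xi_k,\hat x_k\rangle|\le\bar\sigma|z_k^\top\hat x_k|$. By Lemmas 1(b) and 2, $\sum_{k\le n}(z_k^\top\hat x_k)^2\lesssim U_{n+1}+\eta^2T^2$. The first sequence in (10) therefore satisfies
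$$\sum_{k\le n}\langle\xi_k,\hat x_k\rangle\lesssim N\sqrt{U_{n+1}}+N^2+T\bar\sigma X .$$
Since $\xi_k=g_k+A_kx_k$, the Cauchy–Schwarz inequality gives
$$\sum_{k\le n}\langle\xi_k,x_k-\hat x_k\rangle\lesssim\eta T\big(b_n+\sqrt{U_{n+1}+Q}\big).$$
By (9), summation by parts and Lemma 2,
$$\sum_{k\le n}\langle m_k-g_k,x_k\rangle=\beta M\Big(\sum_{k<n}\langle m_k,\Delta_k\rangle-\langle m_n,x_n\rangle\Big)\le(2M\eta+\sqrt MX)b_n .$$
Add these three bounds and subtract the lower bound in Lemma 1(b). Using $Q\lesssim N^2$ and $CN\sqrt{U_{n+1}}\le U_{n+1}/(8H)+2C^2HN^2$, we obtain a constant $C_0\ge1$ such that
$$P_n\le-\frac{U_n}{8H}+C_0u_{n+1}^2+C\Big[\big(\eta(T+M)+\sqrt MX\big)b_n+HN^2+T\bar\sigma X\Big].$$
Now use $b_n=\eta/\eta_n$, $1\le\eta_0/\eta_n$ and the definition of $D$. For all $n\le K$,
$$P_n\le-\frac{U_n}{8H}+C_0u_{n+1}^2+\frac{C(D^2+DX)}{\ell\,\eta_n}.\tag{12}$$

**Step 2: stability.** Fix $n\le K$ and let $\kappa=1/(8C_0H)$. Define weights backwards by
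$$a_n=\min\{\eta_n,1/(8C_0)\},\qquad a_k=\min\{\eta_k,(1+\kappa)a_{k+1}\}\quad(k<n).$$
Since $\eta_k$ is nonincreasing, $0\le a_k-a_{k+1}\le\kappa a_{k+1}$. By Lemma 2 and the definition of $\ell$,
$$\ln(a_1/a_n)\le\max\{\ln(b_n/\sqrt\delta),\ \ln(8C_0\eta_0)\}\lesssim\ell .$$
Insert (12) into the identity
$$\sum_{k\le n}a_k\langle m_k,x_k\rangle=\sum_{i<n}(a_i-a_{i+1})P_i+a_nP_n .$$
The three terms of (12) contribute as follows.

- The first contributes $-\frac1{8H}\sum_{k\le n}a_ku_k^2$.
- The second contributes at most $C_0\kappa\sum_{k\le n}a_ku_k^2+X^2/8$. Since $C_0\kappa=1/(8H)$, this sum is cancelled by the first contribution.
- The third contributes at most $C(D^2+DX)$, because $a_i\le\eta_i$ and $1+\sum_{i<n}(a_i-a_{i+1})/a_i\le1+\ln(a_1/a_n)\lesssim\ell$.

Hence $\sum_{k\le n}a_k\langle m_k,x_k\rangle\le X^2/8+C(D^2+DX)$.

Every $k<n$ with $a_k<\eta_k$ has $a_k=(1+\kappa)a_{k+1}$. So the number of $k\le n$ with $a_k\ne\eta_k$ is at most $1+\ln(a_1/a_n)/\ln(1+\kappa)\lesssim H\ell$. By Cauchy–Schwarz and (11),
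$$\sum_{k\le n}(\eta_k-a_k)\langle m_k,x_k\rangle\lesssim X\sqrt{H\ell Q}\lesssim DX .$$
Summing (8) now gives $\|x_{n+1}\|^2\le X^2/4+C(D^2+DX)$. This holds for every $n\le K$, and $X_1\le D$. Thus $X^2\le X^2/4+C(D^2+DX)$, so $X\lesssim D$. This proves (i).

**Step 3: the cumulative error.** Divide (8) by $\eta_k$ and sum. Since $1/\eta_k$ is nondecreasing,
$$-2P_n\le X^2/\eta_n+2\eta b_n\lesssim D^2b_n/\eta .$$
Combined with (12) and (11), this gives $U_{n+1}+Q\lesssim Gb_n+G^2$.

Let $y^2=\sum_{k\le n}\|\xi_k\|^2$. The second sequence in (10) gives
$$|y^2-\sigma^2n|\lesssim\bar\sigma\sqrt T\,(y+\sigma\sqrt n)+T\bar\sigma^2 .$$
It follows that $|y-\sigma\sqrt n|\lesssim\bar\sigma\sqrt T$. This is trivial if $y+\sigma\sqrt n\le\bar\sigma\sqrt T$, and otherwise we divide by $y+\sigma\sqrt n$. Lemma 1(b) also gives $|\sqrt{v^n}-y|\lesssim\sqrt{U_{n+1}+Q}$. With (11), we conclude that $|b_n-\sigma\sqrt n|\lesssim\sqrt\delta+G+\sqrt{Gb_n}$. Solving for $b_n$ yields
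$$b_n\lesssim L_n,\qquad U_{n+1}+Q\lesssim GL_n,\qquad|b_n-\sigma\sqrt n|\lesssim\sqrt\delta+\sqrt{GL_n}.\tag{13}$$

Next let $\mathcal U=\sum_{k\le n}(\phi_k^\top\hat x_k)^2$ and $\mathcal V=\sum_{k\le n}\|\Phi\hat x_k\|_\pi^2$. Then $\mathcal U\lesssim U_n+\eta^2T^2\lesssim GL_n$. The third sequence in (10) gives
$$\mathcal V\le\mathcal U+CD\sqrt{T(\mathcal U+\mathcal V)}+CTD^2 ,$$
so $\mathcal V\lesssim\mathcal U+TD^2\lesssim GL_n$. Finally, $\sum_{k\le n}\|\Phi x_k\|_\pi^2\lesssim\mathcal V+\eta^2T^2\lesssim GL_n$. This proves (ii).

**Step 4: the average.** From $g_k=\xi_k-A_kx_k$,
$$A\sum_{k\le n}x_k=\sum_{k\le n}\xi_k-\sum_{k\le n}g_k-\sum_{k\le n}(A_k-A)\hat x_k-\sum_{k\le n}(A_k-A)(x_k-\hat x_k).\tag{14}$$
We bound the norms of the four sums on the right.

- The first is $\lesssim\sqrt Ty+T\bar\sigma\lesssim\sqrt TL_n$.
- When $R=\infty$, we have $m_k=\Delta_k/\eta_k$. By (9), the second sum equals $\sum_{k\le n}\Delta_k/\eta_k+\beta Mm_n$. Summation by parts bounds it by $2X/\eta_n+\sqrt Mb_n\lesssim DL_n/\eta$.
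- Lemma 1 gives $\sum_{k\le n}\|(A_k-A)\hat x_k\|^2\lesssim U_{n+1}+\eta^2T^2+\mathcal V\lesssim GL_n$. So the third is $\lesssim\sqrt{TGL_n}+TD\lesssim\sqrt TL_n$.
- The fourth is $\lesssim\eta T\sqrt n$, by Lemma 2.

Since $\sqrt T\le D/\eta$, dividing by $n$ proves the second inequality in (iii). The first follows from Lemma 1(a). ∎

#### 6.1.3 Proof of Theorem 2

If $K$ is below a threshold of size $\tilde O(1)$, all claims follow from $X_k\le kX_1$. We may therefore assume that $K$ exceeds any such threshold.

Put $\alpha=\eta/(\sigma\sqrt K)$ and $W_k=(I-\alpha A)^{K-k}$. We may assume $\alpha\|A\|^2\le\mu$. Then $\|I-\alpha A\|^2\le1-\alpha\mu$, and so
$$\|W_k\|\le e^{-\alpha\mu(K-k)/2},\qquad\sum_{k<K}\|W_{k+1}-W_k\|\lesssim1/\mu.\tag{15}$$
For $k>\tau$, let $J_k=\sum_{t=1}^\tau(1-\beta^t)(A_k-A)\xi_{k-t}$. In addition to (10), apply Lemma 3 to
$$\langle(A_k-A)\hat x_k,\hat x_k\rangle,\qquad W_k(A_k-A)\hat x_k,\qquad\frac{(A_k-A)m_{k-\tau-1}}{\sqrt k},\qquad\frac{J_k-\mathbb E_\pi J_k}{\sqrt k}\mathbf 1_{\{k>\tau\}}.\tag{16}$$
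The respective $c_k$ are constant multiples of $X_{k-\tau}^2$, $X_{k-\tau}$, $\bar\sigma+X_{k-\tau}$ and $\tau\bar\sigma$. The first three sequences use $r=\tau$. The last uses $r=2\tau$, with Lemma 1(c) applied at time $k-\tau$. All nine conclusions hold with probability at least $1-p$, and Steps 1–4 take place on this event.

**Step 1: the stepsize.** By Theorem 1, the vectors $x_n$, $g_n$ and $m_n$ are $\tilde O(1)$ for $n\le K$. It also gives
$$b_n=\sigma\sqrt n+\tilde O(n^{1/4}),\qquad\sum_{k\le n}\|x_k\|^2=\tilde O(\sqrt n).\tag{17}$$
Thus either $b_n\ge\sigma\sqrt n/2$ or $n=\tilde O(1)$. Since $b_n\ge\sqrt\delta$, both cases give $1/b_n=\tilde O(n^{-1/2})$. Using also $b_n-b_{n-1}\le\|g_n\|^2/b_n$, we get
$$\eta_n=\frac\eta{\sigma\sqrt n}+\tilde O(n^{-3/4}),\qquad\|\Delta_n\|+\|x_n-\hat x_n\|+(b_n-b_{n-1})=\tilde O(n^{-1/2}).\tag{18}$$

**Step 2: localization.** Let $n\le K$ and $n/2\le j\le i\le n$. For $k\in[j,i]$, Lemma 1(a) and (18) give
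$$\langle g_k,x_k\rangle\le-\mu\|x_k\|^2+\langle\xi_k,\hat x_k\rangle-\langle(A_k-A)\hat x_k,\hat x_k\rangle+\tilde O(n^{-1/2}).$$
Each inner product on the right has square at most $\tilde O(1)(\|x_k\|^2+1/n)$. By Lemma 3 and Young's inequality, their total contribution over $[j,i]$ is at most $\frac\mu2\sum_{k=j}^i\|x_k\|^2+\tilde O(1)$. By (9) and summation by parts,
$$\sum_{k=j}^i\langle m_k-g_k,x_k\rangle=\tilde O\big(1+(i-j+1)n^{-1/2}\big).$$
Hence there are deterministic positive numbers $E=\tilde O(1)$ and $\varrho^2=\tilde O(n^{-1/2})$ such that, for all such $j$ and $i$,
$$\sum_{k=j}^i\big(2\langle m_k,x_k\rangle+\eta_k\|m_k\|^2\big)\le E-\mu\sum_{k=j}^i(\|x_k\|^2-\varrho^2).\tag{19}$$

By (17), we can enlarge $\varrho$, keeping its order, so that some $k\in[n/2,n]$ has $\|x_k\|\le\varrho$. Let $j-1$ be the last such index. If $j-1=n$, then $\|x_n\|\le\varrho$. Otherwise $\|x_j\|\le\varrho+\tilde O(n^{-1/2})$, and every partial sum in (19) starting at $j$ is at most $E$. Summing (8) by parts against the nonincreasing $\eta_k$ then gives $\|x_n\|^2\le\|x_j\|^2+\eta_jE$. Together with (18) for the final step, this proves
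$$x_n=\tilde O(n^{-1/4})\qquad(n\le K+1).\tag{20}$$

In particular, there is a deterministic $k_0=\tilde O(1)$ with $\|x_k\|+\eta_k\|m_k\|<R-\|\theta^*\|$ for $k_0\le k\le K$. At these steps the projection is inactive, so $\Delta_k=\eta_km_k$.

**Step 3: the last iterate.** Let $j=K-\lceil2\ln K/(\alpha\mu)\rceil$. Then $K-j=\tilde O(\sqrt K)$, and $\|W_k\|\le1/K$ for $k\le j$. We may assume $j\ge\max\{K/2,k_0\}$.

On $[j,K]$, the sequence $\varepsilon_k=1-b_k/(\sigma\sqrt K)$ is monotone, and it is $\tilde O(K^{-1/4})$ by (17). It satisfies $\Delta_k=\alpha m_k+\varepsilon_k\Delta_k$. Unrolling this recursion gives
$$x_{K+1}=W_{j-1}x_j+\sum_{k=j}^KW_k\big[\alpha\xi_k-\alpha(A_k-A)x_k+\alpha(m_k-g_k)+\varepsilon_k\Delta_k\big].$$
Apart from the sum involving $\xi_k$, every contribution is $\tilde O(K^{-1/2})$:

- The initial term is $\tilde O(1/K)$.
- Replacing $x_k$ by $\hat x_k$ in $\sum_{k=j}^KW_k(A_k-A)x_k$ costs $\tilde O(1)$, by (18). The resulting sum is $\tilde O(1)$ by (16), since (20) gives $\sum_{k=j}^K\|\hat x_k\|^2=\tilde O(1)$. Both are multiplied by $\alpha$.
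- The momentum term is $\tilde O(\alpha)$, by (9), (15) and summation by parts.
- The matrices $\varepsilon_kW_k$ have size and total variation $\tilde O(K^{-1/4})$. Summation by parts and (20) bound the last term by $\tilde O(K^{-1/2})$.

Adding the indices $k<j$ to the noise sum costs $\tilde O(\alpha)$. Therefore
$$x_{K+1}=\alpha\sum_{k\le K}W_k\xi_k+\tilde O(K^{-1/2}).\tag{21}$$

**Step 4: the average.** We evaluate (14) at $n=K$. By (9), (17), (18) and (20),
$$\sum_{k\le K}g_k=\frac1\eta\Big(b_Kx_{K+1}-\sum_{k=k_0+1}^K(b_k-b_{k-1})x_k\Big)+\tilde O(1)=\tilde O(K^{1/4}).$$
By (10) and (17), $\sum_{k\le K}(A_k-A)\hat x_k=\tilde O(K^{1/4})$ as well.

It remains to evaluate the last sum in (14). Its terms with $k\le k_1:=k_0+2\tau$ contribute $\tilde O(1)$. For $k>k_1$, (18) and the momentum recursion give
$$x_k-\hat x_k=\sum_{i=k-\tau}^{k-1}\eta_im_i=\frac\eta{\sigma\sqrt k}\Big(c\,m_{k-\tau-1}+\sum_{t=1}^\tau(1-\beta^t)g_{k-t}\Big)+\tilde O(k^{-3/4}),$$
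where $c=\sum_{t=1}^\tau\beta^t$. By (20), $g_{k-t}=\xi_{k-t}+\tilde O(k^{-1/4})$. Hence
$$\sum_{k\le K}(A_k-A)(x_k-\hat x_k)=\frac\eta\sigma\sum_{k=k_1+1}^K\frac{c(A_k-A)m_{k-\tau-1}+J_k}{\sqrt k}+\tilde O(K^{1/4}).$$
The last two sequences in (16) have partial sums $\tilde O(1)$, because $\sum_{k\le K}1/k\lesssim\ell$. Lemma 1(c) gives $\|\mathbb E_\pi[(A_t-A)\xi_0]\|\lesssim\sigma e^{-t/t_*}$, so $\mathbb E_\pi J_k=h+\tilde O(1/K)$. Also $\sum_{k=k_1+1}^Kk^{-1/2}=2\sqrt K+\tilde O(1)$. The last sum in (14) therefore equals $2\eta\sqrt K\,h/\sigma+\tilde O(K^{1/4})$. Multiplying (14) by $A^{-1}/K$ proves (5).

**Step 5: second moments.** Take $p=(2K)^{-6}$. On every path, the remainders in (5) and (21) are $\tilde O(K)$, because $X_k\le kX_1$. The exceptional event thus contributes $\tilde O(K^{-2})$ to their $L^2$ norms, and both expansions hold in $L^2$.

Lemma 4 with all weights equal to $A^{-1}$ gives
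$$\mathbb E\Big\|\frac1K\sum_{k\le K}A^{-1}\xi_k\Big\|^2=\frac{\operatorname{tr}\Sigma}K+\tilde O(K^{-2}).$$
By the same lemma, the mean of this average is $\tilde O(1/K)$. Squaring (5) and applying Cauchy–Schwarz to the remainder proves (7).

For (6), let $S_\alpha=\alpha\sum_{t\ge0}(I-\alpha A)^t\Gamma(I-\alpha A^\top)^t$, so that $\operatorname{tr}S_\alpha\le\operatorname{tr}\Gamma/\mu$. By Lemma 4 and (15),
$$\mathbb E\Big\|\alpha\sum_{k\le K}W_k\xi_k\Big\|^2=\alpha\operatorname{tr}S_\alpha+\tilde O(1/K).$$
The matrix $S_\alpha$ solves $AS_\alpha+S_\alpha A^\top=\Gamma+\alpha AS_\alpha A^\top$. Consequently
$$S_\alpha-S=\alpha\int_0^\infty e^{-tA}AS_\alpha A^\top e^{-tA^\top}dt .$$
Since $\|e^{-tA}\|\le e^{-\mu t}$, we get $0\le\operatorname{tr}(S_\alpha-S)\le\alpha\|A\|^2\operatorname{tr}S_\alpha/(2\mu)=\tilde O(K^{-1/2})$. Squaring (21) proves (6). ∎

#### 6.1.4 Proofs of Corollaries 1 and 2

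For Corollary 1, apply Theorem 1(ii) with $n=K$. On the exceptional event $\|x_k\|\le KD$, so that event adds at most $D^2/K\le G^2/K$ to the mean in (4). The probabilities $(2K)^{-3}$ are summable, and $G$ is polylogarithmic in $K$. The bound on $b_K$ and the Borel–Cantelli lemma then give $b_K/\sqrt K\to\sigma$ almost surely.

For Corollary 2, the two runs share the sequence $\xi_k$, and their bias terms in (5) cancel. Thus $\hat\theta^K-\theta^*=K^{-1}\sum_{k\le K}A^{-1}\xi_k+\tilde O(K^{-3/4})$ in $L^2$. Lemma 4 finishes the proof as in Step 5. ∎

#### 6.1.5 Proof of Proposition 1

On the noisy problem, $e_k=\mathbb E(\theta^k)^2$ satisfies $e_1=1$ and $e_{k+1}=(1-\alpha_k/2)^2e_k+\alpha_k^2>0$. Cauchy–Schwarz gives $e_{k+1}(1+1/e_k)\ge(1+\alpha_k/2)^2$. Taking logarithms and using $\alpha_k^2\le e_{k+1}$,
$$\alpha_k-\frac{e_{k+1}}4\le2\ln(1+\alpha_k/2)\le\ln\frac{e_{k+1}}{e_k}+e_k .$$
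Let $F=\sum_{k\le K}e_k=K\mathcal E_1\ge1$. Summing over $k<K$ gives $\sum_{k<K}\alpha_k\le2F$.

Choose the noiseless problem with $\omega=1/(2F)$. There $\theta^k=\prod_{i<k}(1-\alpha_i\omega/2)\ge1/2$ for all $k\le K$. Hence $\mathcal E_0\ge\omega/4=1/(8K\mathcal E_1)$. ∎

### 6.2 Proofs for AdaTD($\lambda$)

The proofs of Lemmas 2–4, Theorems 1–2 and Corollaries 1–2 use the following facts about $z_k$:

- the identities $g_k=\xi_k-A_kx_k$ and $\xi_k=d_k^*z_k$;
- Lemma 1;
- when Lemma 1(c) is applied to products at two times, that $z_{k+t}$ is a function of $z_k$ and later states which is $1$-Lipschitz in $z_k$.

The identities are unchanged. The last fact holds because $z_{k+t}=q^tz_k+\sum_{i<t}q^i\phi_{k+t-i}$. Appendix B proves Lemma 1 with $t_*$ replaced by $2\max\{t_*,\Lambda\}$ and with constants polynomial in $\Lambda$. All later constants depend polynomially on these. Since $\Lambda\le H\le\Pi$, they are absorbed by $\tilde O$. This proves Theorem 3. ∎

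## 7 Conclusions

AdaTD needs neither a projection nor problem-dependent hyperparameters. When $\Gamma\ne0$, its iterates have mean squared error of order exactly $K^{-1/2}$ and its average has error of order exactly $K^{-1}$. Two runs attain the optimal constant.

We have not optimized the degree of the polynomial in the remainders of Theorem 2. These remainders grow as $\sigma\to0$, and in that regime Theorem 1 is the informative bound. Our analysis uses a scalar stepsize and does not cover coordinatewise adaptation.

## Appendix A: Proofs of Technical Lemmas for AdaTD(0)

### A.1 Proof of Lemma 1

(a) The norm bounds follow from Assumption 3. By stationarity and Cauchy–Schwarz, $\mathbb E_\pi[(\phi_0^\top x)(\phi_1^\top x)]\le\|\Phi x\|_\pi^2$. This gives the lower bound on $\langle x,Ax\rangle$, as in [3]. Also $\|Ax\|\le\mathbb E_\pi[|\phi_0^\top x|+|\phi_1^\top x|]\le2\|\Phi x\|_\pi$.

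(b) We have
$$A_kx_k=(u_k-\gamma u_{k+1}+\gamma\phi_{k+1}^\top\Delta_k)z_k,\tag{22}$$
with $z_k^\top x_k=u_k$ and $\sum_{k\le K}\|\Delta_k\|^2\le Q$. The first bound follows. Since $\sum_{k\le n}u_ku_{k+1}\le U_n+u_{n+1}^2/2$,
$$\sum_{k\le n}\langle A_kx_k,x_k\rangle\ge U_n/H-u_{n+1}^2/2-\sqrt{U_nQ}.$$
Young's inequality gives the second bound.

(c) The case $t=0$ is trivial. For $t\ge1$, the variable $Y_k$ depends only on the chain from time $k$ onwards. Time $k$ is $t-1$ steps after the last state in $\mathcal F_{k-t}$, so the Markov property and (2) give the claim. ∎

### A.2 Proof of Lemma 2

By convexity, $\|m_k\|^2\le(1-\beta)\sum_{j\le k}\beta^{k-j}\|g_j\|^2\le b_k^2/M$. Hence $\|\Delta_k\|\le\eta$ and $X_k\le kX_1$. It follows that $\|g_k\|\lesssim\bar\sigma+KX_1$ for $k\le K$, and so $\ln(b_K^2/\delta)\lesssim\ell$.

Because $\eta_k$ is nonincreasing, the same convexity bound gives $\sum_{k\le n}\eta_k^i\|m_k\|^2\le\sum_{k\le n}\eta_k^i\|g_k\|^2$ for $i=1,2$. Substitute $\|g_k\|^2=b_k^2-b_{k-1}^2$ and use
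$$\frac{b_k^2-b_{k-1}^2}{b_k^2}\le\ln\frac{b_k^2}{b_{k-1}^2},\qquad\frac{b_k^2-b_{k-1}^2}{b_k}\le2(b_k-b_{k-1}).$$
This gives the first two displayed bounds. The third follows from $\sum_{k\le K}\|x_k-\hat x_k\|^2\le\tau^2Q$. ∎

### A.3 Proof of Lemma 3

We may assume $c_1>0$. Fix $a>0$ and a progression $i,i+r,i+2r,\dots$ in $(r,K]$. Put $Z_k'=aZ_k\mathbf 1_{\{ac_k\le1/2\}}$. Let $V_k$ be the sum of these vectors along the progression up to $k$, with $V_{i-r}=0$.

The function $\Psi(v)=\sqrt{1+\|v\|^2}$ has gradient of norm at most $1$ and Hessian at most $I$. With $y_k=\langle\nabla\Psi(V_{k-r}),Z_k'\rangle$, we therefore have
$$\Psi(V_k)\le\Psi(V_{k-r})+y_k+\|Z_k'\|^2/2 .$$
Here $|y_k|\le\|Z_k'\|\le1/2$ and $\mathbb E[y_k\mid\mathcal F_{k-r}]\le1/K$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp\sum(y_k-y_k^2-1/K)$ is a supermartingale along the progression. By Ville's maximal inequality, with probability at least $1-e^{-s}$, every partial sum satisfies
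$$\|V_k\|\le2+s+\tfrac32\sum\|Z_l'\|^2,$$
where $l$ runs over the progression up to $k$.

Take a union bound over all starting points $i$ and all $a=2^{-\nu}/c_1$ with integer $1\le\nu\le3\log_2(2K)$. A value $s\lesssim\ell$ makes the total failure probability at most $p/10$.

An interval $[j,n]$ splits into at most $r$ progressions and at most $r$ indices $k\le r$. Since $r\ell\lesssim T$, every grid point $a\le1/(2c_K)$ satisfies
$$\Big\|\sum_{k=j}^nZ_k\Big\|\lesssim\frac Ta+a\sum_{k=j}^n\|Z_k\|^2+Tc_K .$$
The number $a^*=\min\{1/(2c_K),(T/\sum_{k=j}^n\|Z_k\|^2)^{1/2}\}$ lies between $1/(2K^{5/2}c_1)$ and $1/(2c_1)$. So the grid contains a point of $[a^*/2,a^*]$, and this point gives the claim. ∎

### A.4 Proof of Lemma 4

Let $\|\cdot\|_1$ denote the trace norm. Conditioning at the earlier of the two times and using Lemma 1(c) gives
$$\|\Gamma_t\|_1\lesssim\sigma\bar\sigma e^{-t/t_*},\qquad\|\mathbb E[\xi_{k+t}\xi_k^\top]\|_1\lesssim\bar\sigma^2e^{-t/t_*}.$$
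Conditioning on $\mathcal F_0$ instead gives
$$\|\mathbb E\xi_k\|\lesssim\bar\sigma e^{-k/t_*},\qquad\|\mathbb E[\xi_{k+t}\xi_k^\top]-\Gamma_t\|_1\lesssim\bar\sigma^2e^{-k/t_*}.$$
The bounds on $\operatorname{tr}\Gamma$ and on the means follow. Combining the two displays, the last difference is $\lesssim\bar\sigma^2e^{-\max\{k,t\}/t_*}$.

Set $W_k=0$ for $k>K$. The second moment is the sum of $\operatorname{tr}(W_{k+t}\mathbb E[\xi_{k+t}\xi_k^\top]W_k^\top)$ over $k\ge1$ and $t\ge0$, with the terms $t\ge1$ counted twice. Replacing each expectation by $\Gamma_t$ costs at most
$$CV^2\bar\sigma^2\sum_{k,t}e^{-\max\{k,t\}/t_*}\lesssim V^2\bar\sigma^2t_*^2 .$$
Since $\sum_k\|W_{k+t}-W_k\|\le tV$, replacing $W_{k+t}$ by $W_k$ costs at most $CV^2\bar\sigma^2\sum_tte^{-t/t_*}\lesssim V^2\bar\sigma^2t_*^2$. What remains is $\sum_k\operatorname{tr}(W_k\Gamma W_k^\top)$. Taking $W_k=vv^\top$ and letting $K\to\infty$ shows that $\Gamma\succeq0$. ∎

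## Appendix B: Proof of Lemma 1 for AdaTD($\lambda$)

In this appendix, constants may depend polynomially on $\Lambda$.

(a) We have $\|z_k\|\le\Lambda$, $\|A_k\|\le2\Lambda$ and $\|Ax\|\le2\Lambda\|\Phi x\|_\pi$. Let $c_i=\mathbb E_\pi[(\phi_0^\top x)(\phi_i^\top x)]$, so that $c_i\le c_0=\|\Phi x\|_\pi^2$. Then
$$\langle x,Ax\rangle=c_0-(\gamma-q)\sum_{i\ge1}q^{i-1}c_i\ge\Lambda c_0/H .$$

(b) Define $w_0=0$ and $w_k=qw_{k-1}+u_k$. The difference $e_k=z_k^\top x_k-w_k$ satisfies $e_1=0$ and $e_k=qe_{k-1}+qz_{k-1}^\top\Delta_{k-1}$. Young's convolution inequality gives
$$\sum_{k\le n}w_k^2\le\Lambda^2U_n,\qquad\sum_{k\le n}e_k^2\le\Lambda^4Q .$$
Together with (22), this proves the first bound. It also shows that
$$\sum_{k\le n}\langle A_kx_k,x_k\rangle\ge\sum_{k\le n}w_k(u_k-\gamma u_{k+1})-C\big(\sqrt{U_{n+1}Q}+Q\big).\tag{23}$$

By convexity, $w_k^2\le qw_{k-1}^2+\Lambda u_k^2$. Summing gives $w_n^2+(1-q)\sum_{k\le n}w_{k-1}^2\le\Lambda U_n$. In particular $w_n^2\le\Lambda U_n$, and
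$$\sum_{k\le n}w_{k-1}u_k\le\frac\Lambda2U_n+\frac{1-q}2\sum_{k\le n}w_{k-1}^2\le\Lambda U_n-\frac{w_n^2}2 .$$
Therefore
$$\begin{aligned}\sum_{k\le n}w_k(u_k-\gamma u_{k+1})&=U_n-(\gamma-q)\sum_{k\le n}w_{k-1}u_k-\gamma w_nu_{n+1}\\&\ge\frac{\Lambda U_n}H+\frac{\gamma-q}2w_n^2-\gamma w_nu_{n+1}\\&\ge\frac{\Lambda U_n}{2H}+\frac{1-q}2w_n^2-\gamma w_nu_{n+1}\\&\ge\frac{\Lambda U_n}{2H}-\frac\Lambda2u_{n+1}^2 .\end{aligned}$$
Insert this into (23) and use $C\sqrt{U_{n+1}Q}\le U_{n+1}/(4H)+C^2HQ$. This gives the second bound.

(c) The cases $t<2$ are trivial. For $2\le t\le k$, replace $z_k$ by $\sum_{0\le i\le t/2}q^i\phi_{k-i}$. For both the actual and the stationary chain, this changes $Y_k$ by at most $\Lambda q^{t/2}\le\Lambda e^{-t/(2\Lambda)}$. The modified variable depends only on states at least $t/2-1$ steps after $s_{k-t+1}$. By (2), its conditional mean is within $Ce^{-t/(2t_*)}$ of its stationary mean. This proves (c) with $2\max\{t_*,\Lambda\}$ in place of $t_*$. ∎
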